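# COUNTERFACTUAL MEMORIZATION BEATS RANDOM SELECTION ONLY PAST A THRESHOLD: FROM DELETION DEPTH TO A SHARP SCALING LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counterfactual memorization (CF-Mem) has been proposed as a guide for selecting training data: rank the samples by CF-Mem, then keep the higher-ranked ones more often. A low score shows that one sample is replaceable, yet selection discards many replaceable samples together. This paper asks how much data the scores allow us to discard. We answer this for learners whose output is determined by at most $k$ support samples, including hard-margin linear transformers. Suppose $m$ of $n$ samples are kept, and count the samples on which the retrained model fails. For fixed $k$, we prove matching upper and lower bounds on the minimax value of this count. It is of order $n/m$, as for random selection, until $m=n^{1-1/k}$. It then falls as $n^k/m^{k+1}$ until $m=n^{k/(k+1)}$, and exponentially afterwards. One explicit rank-based schedule attains all three rates. No rule does better, even with exact scores at every subsampling rate. When the scores record violations of the training constraints, keeping the $j$-th ranked sample at a rate proportional to $j^{-1/k}$ recovers the full-data model exactly from $O_k(n^{1-1/k})$ samples. This is also optimal.

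## 1 INTRODUCTION

CF-Mem is the improvement on a sample that results from training on it (Feldman, 2020; Zhang et al., 2023). Anonymous (2026) show, in a linear-transformer model, that samples with many similar neighbors have low CF-Mem and high verbatim memorization. They use this to build a selection method, which sorts samples by CF-Mem and retains them at rates that follow a cosine schedule. In their experiments, the method reaches about the same accuracy as random selection.

The scores in such a method are measured on uniformly random subsets, but the final model is trained on a very non-uniform one. A sample can be useless in almost every random subset and become necessary once all the high-scoring samples are present together. This suggests a question about the score itself: *how small a training set can be chosen from CF-Mem scores alone, and which retention schedule is optimal?*

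We answer this question for learners determined by at most $k$ support samples, with no assumption on the data distribution. We first show that CF-Mem is exponentially small in a sample's *deletion depth*, the number of training samples that must be removed before the model fails on it. Only $O_k(v^k)$ samples can have depth at most $v$. Hence the sample of rank $j$ survives $\Omega(j^{1/k})$ adversarial deletions, which is the kind of collective guarantee that selection needs.

From this we derive a minimax scaling law with three regimes. A perfect subset of size $k$ always exists, but the scores need a budget of order $n^{1-1/k}$ to improve on random selection in the worst case. For large $k$, we show that random selection is minimax optimal up to a logarithmic factor. All lower bounds are attained by fine-tuning a linear transformer, and they count actual misclassifications.

## 2 RELATED WORK

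**Memorization and deletion.** Feldman & Zhang (2020) and Zhang et al. (2023) estimate memorization by subsampling. Anonymous (2026) relate it inversely to verbatim memorization for a linear loss. Che et al. (2026) show that, for unrestricted learners, neither loss-based CF-Mem nor extractability controls the other. Our deletion depth is the *data support* of Ilyas et al. (2022), evaluated at a training sample. We prove that CF-Mem determines it up to a logarithmic additive term.

**Limits of data selection.** Sorscher et al. (2022) show that pruning by a teacher's margin can beat power-law scaling for perceptrons. Ayed & Hayou (2023) show that thresholding a score can be inconsistent, and they propose adding random exploration. Wang et al. (2024) show that Shapley values can be uninformative for unrestricted utilities. Bai & Zhi (2026) identify coverage failures of pointwise values. Hanneke et al. (2025) study which good subsets exist, and Inane et al. (2026) study how much validation data is needed to find one. To our knowledge, no earlier work determines the optimal loss of memorization-based selection as a function of the budget.

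**Random sampling of constraints.** Our learners are the violator spaces of Gärtner et al. (2008). For them, uniform sampling leaves $O(kn/m)$ violated constraints (Gärtner & Welzl, 2001). Much smaller exact subsets can be found by adaptive reweighting (Clarkson, 1995; Objois & Vladu, 2025), whereas CF-Mem is computed once, non-adaptively. We borrow two classical tools: the counting method of Clarkson & Shor (1989), and exponential tails for the violated mass (Chazelle & Friedman, 1990; Campi & Garatti, 2008). Our contributions are the link to CF-Mem ranks, the schedules and the matching lower bounds.

## 3 PRELIMINARIES

**Learners with small support.** Let $\mathcal D=(z_1,\dots,z_n)$, with repetitions allowed. A deterministic learner maps each $T\subseteq[n]$ to a model $\mathcal A(T)$. Each model $\theta$ has a set $V(\theta)\subseteq[n]$ of samples whose training constraints it violates. Write $V_T:=V(\mathcal A(T))$. Throughout, $k\ge2$.

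**Definition 1** ($k$-supported learner). *The learner $\mathcal A$ is $k$-supported on $\mathcal D$ if the following hold for every $T$:*

1. *$T\cap V_T=\varnothing$.*
2. *If $T\subseteq T'$ and $T'\cap V_T=\varnothing$, then $\mathcal A(T')=\mathcal A(T)$.*
3. *Some $B\subseteq T$ with $|B|\le k$, called a support of $T$, has $\mathcal A(B)=\mathcal A(T)$.*

**Hard-margin linear transformers.** Consider the linear self-attention (LSA) classifier of Frei & Vardi (2025) and Anonymous (2026). A prompt has signed margin $a^\top\theta b$, where $\theta\in\mathbb R^{d\times d}$, $a$ is the label-weighted mean of the context, and $b$ is the query multiplied by its label. On separable data, hard-margin fine-tuning from $\theta^0$ returns

$$\mathcal A(T):=\arg\min_\theta\big\{\|\theta-\theta^0\|_F^2:\ a_i^\top\theta b_i\ge1\text{ for all }i\in T\big\}.\tag{1}$$

Let $V(\theta)$ be the samples with margin below $1$. Conditions 1 and 2 follow from feasibility and uniqueness of the minimizer. Condition 3 holds with $k\le d^2$, by the KKT conditions and Carathéodory's theorem for cones.

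**Memorization scores.** A *performance measure* is any $M(\theta,z_i)\in\{0,1\}$ that equals $1$ whenever $i\notin V(\theta)$. We say that $\theta$ *fails* on $z_i$ if $M(\theta,z_i)=0$. For Eq. (1), one example is accuracy, the indicator of a positive margin. For a generative learner whose constraints force verbatim reproduction, extractability is another. The *strict measure* is $\mathbb 1[i\notin V(\theta)]$.

**Definition 2** (CF-Mem; Zhang et al., 2023). *Let $T$ contain each index independently with probability $\rho\in(0,1)$. Then*

$$\mathrm{CF}_\rho(i):=\mathbb E[M(\mathcal A(T),z_i)\mid i\in T]-\mathbb E[M(\mathcal A(T),z_i)\mid i\notin T].$$

Here the first term equals $1$. The analysis of Anonymous (2026) takes $\rho=1/2$. The *rank* of a sample is its position in decreasing order of $\mathrm{CF}_{1/2}$, with ties broken arbitrarily.

**Definition 3** (Minimax selection loss). *A score-based rule receives $n,m,k$ and the exact values $\mathrm{CF}_\rho(i)$ for all $i$ and $\rho$. It returns a random $S\subseteq[n]$ with $\mathbb E|S|\le m$. Let $\mathrm{Lost}(S)$ be the number of samples in $\mathcal D$ on which $\mathcal A(S)$ fails, and define*

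$$\mathcal L(n,m,k):=\inf_{\text{rules}}\ \sup_{\mathcal D,\mathcal A,M}\ \mathbb E\,\mathrm{Lost}(S).$$

*The supremum is over $k$-supported learners. Define $\mathcal L^\circ(n,m,k)$ in the same way, with $M$ restricted to the strict measure.*

Full-data training loses no sample. Uniform sampling loses at most $kn/m$ in expectation (Lemma A.2). It loses order $n/m$ already when one necessary sample is repeated $\lceil n/m\rceil$ times and $m\le n/2$. Below, $c_k$ and $C_k$ denote positive constants that depend only on $k$.

## 4 THEORETICAL ANALYSIS FOR SCORE-BASED SELECTION

We first identify what CF-Mem measures. We then derive the scaling laws and connect them to generalization.

### 4.1 CF-MEM MEASURES DELETION DEPTH

Define

$$\mathrm{depth}(i):=\min\{|U|:\ \mathcal A([n]\setminus U)\text{ fails on }z_i\}.$$

If no such $U$ exists, the depth is infinite and the score is zero. Finite depths are described by the next theorem (see Appendix A.2 for the proof).

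**Theorem 4.1** (Score, depth and rank). *Let $\mathcal A$ be $k$-supported, let $v:=\mathrm{depth}(i)<\infty$, and let $\lambda:=-\ln(1-\rho)$.*

*(a) The score satisfies*
$$\rho^k(1-\rho)^{v-1}\le\mathrm{CF}_\rho(i)\le e^k(1+\lambda v/k)^k(1-\rho)^{v-1}.$$

*(b) For every $u>0$, at most $(4+4u/k)^k$ samples have depth at most $u$.*

*(c) Sample $i$ has rank at most $(24v)^k$.*

In particular, $\log_2(1/\mathrm{CF}_{1/2}(i))=v\pm O(k\log(2+v/k))$. When $M$ is extractability, this is a distribution-free form of the disagreement between the two notions of memorization. The samples with the lowest CF-Mem are those whose verbatim reproduction is hardest to stop by deleting data.

### 4.2 THE SCALING LAW

Our main result determines the minimax loss (see Appendices A.3–A.5 for the proofs in this subsection).

**Theorem 4.2** (Scaling law for CF-Mem selection). *Let*

$$\alpha:=\frac{m^{1+1/k}}{n},\qquad\Phi:=\min\Big\{\frac nm,\ \frac{n^k}{m^{k+1}}\Big\}.$$

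*For $1\le m\le c_kn$,*

$$c_k\,\Phi\,e^{-C_k\alpha}\ \le\ \mathcal L(n,m,k)\ \le\ C_k\,\Phi\,e^{-\alpha/500}.$$

*The general schedule of Algorithm 1 attains the upper bound using only ranks. The lower bound holds for the LSA learner in Eq. (1), with $d=k+2$ and $M$ equal to accuracy.*

The hard datasets contain *anchors* and many groups of other samples. Each group is needed under exactly one configuration of the anchors. Group sizes are chosen so that the groups' scores agree at every $\rho$. A rule therefore cannot tell which group its own choice of anchors has made necessary.

The middle regime comes from *helpers*. These samples protect others but are never misclassified themselves, so their score is zero. The strict measure detects helpers, and this changes the law.

**Theorem 4.3** (Scaling law for strict scores). *Let $\gamma:=m/n^{1-1/k}$. For $1\le m\le c_kn$,*

$$c_k\,\frac nm\,e^{-C_k\gamma}\ \le\ \mathcal L^\circ(n,m,k)\ \le\ 2^{k+3}\,\frac nm\,e^{-\gamma/192}.$$

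*The power schedule of Algorithm 1 attains the upper bound, and it also satisfies*

$$\mathbb P\big(\mathcal A(S)\ne\mathcal A([n])\big)\le2^ke^{-\gamma/96}.$$

*The lower bound holds on LSA instances in which every violated sample is misclassified.*

Table 1: Worst-case expected number of lost samples, up to constants depending on $k$.

| Budget | Uniform sampling | Best rule, arbitrary $M$ | Best rule, strict $M$ |
|---|---|---|---|
| $m\le n^{1-1/k}$ | $n/m$ | $n/m$ | $n/m$ |
| $n^{1-1/k}\le m\le n^{k/(k+1)}$ | $n/m$ | $n^k/m^{k+1}$ | $(n/m)e^{-\Theta(\gamma)}$ |
| $n^{k/(k+1)}\le m\le c_kn$ | $n/m$ | $e^{-\Theta(\alpha)}$ | $(n/m)e^{-\Theta(\gamma)}$ |

Both thresholds are of order $n$ once $k\ge\log n$. The next result covers that range with absolute constants.

**Theorem 4.4** (Large support). *There is an absolute constant $C$ such that, whenever $C\log n\le k\le m\le n/(C\log n)$,*

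$$\frac{kn}{Cm\log n}\ \le\ \mathcal L^\circ(n,m,k)\ \le\ \mathcal L(n,m,k)\ \le\ \frac{kn}m.$$

*Uniform sampling attains the upper bound.*

### 4.3 CONNECTING SELECTION WITH GENERALIZATION

The compression argument of Littlestone & Warmuth (1986) turns lost samples into test error (see Appendix A.6 for the proof).

**Corollary 4.5** (Test error). *Suppose that the samples are i.i.d., that $\mathcal A(T)$ depends only on the samples in $T$, and that $\mathcal A$ is almost surely $k$-supported. Let $\mathcal R(\theta)$ be the probability that $\theta$ fails on a fresh sample. For $n\ge2k$ and $1\le m\le n$, the general schedule satisfies*

$$\mathbb E\,\mathcal R(\mathcal A(S))\le C_k\min\Big\{\frac1m,\frac{n^{k-1}}{m^{k+1}}\Big\}+\frac{16(k\ln(n+1)+1)}n.$$

Thus $n^{k/(k+1)}$ selected samples give test error $O_k((\log n)/n)$.

## 5 MEMORIZATION RANKS AND TRAINING DATA SELECTION

### 5.1 IMPLICATIONS OF THE SCALING LAW

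***First, low-ranked samples must be thinned rather than cut off.*** Take $\theta^0=0$, with $m$ copies of one prompt and $n-m>m$ copies of a prompt whose feature $ab^\top$ is orthogonal to the first. Keeping the top $m$ ranks loses $n-m$ samples. Both optimal schedules keep every sample at rate $\Omega(m/n)$. This supports the retention floor of Anonymous (2026) and the exploration step of Ayed & Hayou (2023).

***Second, the measure used for scoring changes the exponent.*** Suppose the goal is to misclassify nothing. In the worst case, accuracy scores need a budget of order $n^{k/(k+1)}$, while margin-violation scores need only $n^{1-1/k}$.

***Third, for these learners, dropping a sample rarely protects it.*** If samples are kept independently with probabilities at least $p$, Lemma A.2 gives $\mathbb E\,\mathrm{Lost}(S)\le k/p$. When $M$ is extractability, all the remaining samples stay extractable, whether kept or not. A leakage audit should therefore include the discarded data.

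### 5.2 OPTIMAL RANK-BASED SELECTION

**Algorithm 1** Rank-Based Selection

**Input:** CF-Mem ranks, support size $k$, budget $m$.

1. For each rank $j\in[n]$, set an intensity $\mu_j$ by one of two schedules.
   - *General schedule.* Let $Q:=(n/m)^k$. Set $\mu_j:=\infty$ for $j\le m/3$, and otherwise
   $$\mu_j:=\frac m{3n}+\frac{mQ}{3(Q+j)^2}.$$
   - *Power schedule, for strict scores.* Set $\mu_j:=\gamma/(2j^{1/k})$.
2. Keep the sample of rank $j$ independently with probability $1-e^{-\mu_j}$.

**Output:** The set $S$ of kept samples.

Both schedules respect the budget, because $\sum_{j\ge1}Q/(Q+j)^2\le1$ and $\sum_{j\le n}j^{-1/k}\le2n^{1-1/k}$.

**Estimating the ranks.** By Theorem 4.1, relevant scores at $\rho=1/2$ can be exponentially small. With a suitable subsampling rate, polynomially many runs still reach the threshold $n^{k/(k+1)}$ (see Appendix A.7 for the proof).

**Proposition 5.1** (Finitely many runs). *Let $\omega:=m^{1/k}\ge40$, $\rho:=1-\omega^{-64/\omega}$ and $\delta\in(0,1)$. Train on $L\ge m^2\ln(n/\delta)$ independent $\rho$-subsamples. Rank the samples in decreasing order of the number of runs that fail on them. With these ranks, the general schedule satisfies*

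$$\mathbb P(\mathrm{Lost}(S)>0)\le\delta+(2e^{-\alpha/384})^k.$$

## 6 SCOPE AND LIMITATIONS

Our results are theoretical, and we report no experiments. Definition 1 covers hard-margin training. It does not cover the linear-loss objective of Anonymous (2026) or early-stopped LLM training, and we do not analyze proxy models. Theorems 4.2 and 4.3 are sharp in $n$ and $m$, but their constants are not sharp in $k$. The lower bounds concern worst-case datasets and initializations, and rules that see only scores.

## A PROOFS

### A.1 TECHNICAL LEMMAS

Both lemmas are versions of standard facts about constraint sampling. We prove the forms that we use.

**Lemma A.1.** *Let $\mathcal A$ be $k$-supported.*

*(a) For $T\subseteq T'$, we have $\mathcal A(T)=\mathcal A(T')$ if and only if $T'\cap V_T=\varnothing$.*

*(b) If $B\subseteq T\subseteq F$ and $\mathcal A(B)=\mathcal A(F)$, then $\mathcal A(T)=\mathcal A(F)$.*

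*(c) If $\mathcal A(T)$ fails on $z_i$, then $i\in V_T$ and $\mathrm{depth}(i)\le|V_T|$.*

*Proof.* Part (a) combines Conditions 1 and 2. In (b), $F$ avoids $V_B$, so $T$ does too. For (c), the definition of $M$ gives $i\in V_T$, and part (a) gives $\mathcal A([n]\setminus V_T)=\mathcal A(T)$. □

**Lemma A.2.** *Let $S$ contain each $i$ independently with probability $1-e^{-\mu_i}$, where $\mu_i\in(0,\infty]$. Let $Y:=\sum_{i\in V_S}\mu_i$. For $0<\eta<1$,*

$$\mathbb E\,e^{\eta Y}\le(1-\eta)^{-k}.$$

*Consequently, $\mathbb EY\le k$ and $\mathbb P(Y\ge t)\le2^ke^{-t/2}$.*

*Proof.* Write $S=S'\cup S''$, where $S'$ and $S''$ are independent samples with intensities $(1-\eta)\mu_i$ and $\eta\mu_i$. Indices with infinite intensity always lie in $S'$, so they are never violated. Let $E$ be the event $\mathcal A(S')=\mathcal A(S)$, and let $Y':=\sum_{i\in V_{S'}}\mu_i$.

Given $S$, its elements belong to $S'$ independently. Each does so with probability
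$$\frac{1-e^{-(1-\eta)\mu_i}}{1-e^{-\mu_i}}\ge1-\eta,$$
by concavity. If $S'$ contains a support of $S$, then $E$ holds. Hence $\mathbb P(E\mid S)\ge(1-\eta)^k$.

Given $S'$, the event $E$ holds exactly when $S''$ avoids $V_{S'}$. Hence $\mathbb P(E\mid S')=e^{-\eta Y'}$. Since $Y=Y'$ on $E$,

$$(1-\eta)^k\,\mathbb Ee^{\eta Y}\le\mathbb E[\mathbb 1_Ee^{\eta Y}]=\mathbb E[\mathbb 1_Ee^{\eta Y'}]=1.$$

Jensen's inequality with $\eta\to0$ gives the mean bound. Markov's inequality with $\eta=1/2$ gives the tail bound. □

### A.2 PROOF OF THEOREM 4.1

**Step 1: Scores.** Let $T$ be a $\rho$-subsample, and let
$$q_i:=\mathbb P(\mathcal A(T)\text{ fails on }z_i)=(1-\rho)\mathrm{CF}_\rho(i).$$
Choose $U$ attaining the depth, let $F:=[n]\setminus U$, and let $B$ be a support of $F$. Whenever $B\subseteq T\subseteq F$, the model $\mathcal A(T)=\mathcal A(F)$ fails on $z_i$. Conversely, failure implies $|V_T|\ge v$. Lemma A.2 with all intensities equal to $\lambda$ therefore gives

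$$\rho^k(1-\rho)^v\le q_i\le(1-\eta)^{-k}e^{-\eta\lambda v}.\tag{2}$$

Take $\eta=\lambda v/(k+\lambda v)$. Since $(1-\eta)\lambda v\le k$, this proves (a).

**Step 2: Counting.** Call $i\in T$ *essential* for $T$ if $\mathcal A(T\setminus\{i\})\ne\mathcal A(T)$. By Lemma A.1(b), an essential element lies in every support. So each $T$ has at most $k$ essential elements.

Let $\mathrm{depth}(i)\le u$, and take $F$ as above. Then $i\notin F$ and $\mathcal A(F\cup\{i\})\ne\mathcal A(F)$. Hence any support $B'$ of $F\cup\{i\}$ contains $i$.

If $B'\subseteq T\subseteq F\cup\{i\}$, then $i$ is essential for $T$. Otherwise $\mathcal A(T\setminus\{i\})=\mathcal A(F\cup\{i\})$, and Lemma A.1(b) would force $\mathcal A(F)$ to equal this model.

Now subsample at rate $\pi:=k/(k+u)$. Each sample of depth at most $u$ is essential with probability at least
$$\pi^k(1-\pi)^u\ge e^{-k}(1+u/k)^{-k}.$$
So there are at most $ke^k(1+u/k)^k$ such samples. Since $ek^{1/k}<4$, this proves (b).

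**Step 3: Ranks.** Suppose a sample has score at least $\mathrm{CF}_{1/2}(i)$. Its depth $u$ is finite, and Eq. (2) with $\rho=\eta=1/2$ gives $2^{-k-v}\le2^{k-u/2}$. Thus $u\le2v+4k$. By (b), there are at most $(20+8v/k)^k\le(24v)^k$ such samples. □

### A.3 PROOF OF THE UPPER BOUNDS

Let $Y$ be as in Lemma A.2, and let $v:=|V_S|$. Lemma A.1(c) and Theorem 4.1(c) show that

$$\text{every lost sample lies in }V_S\text{ and has rank at most }(24v)^k.\tag{3}$$

**Theorem 4.2.** Every intensity is at least $m/(3n)$, so $\mathrm{Lost}(S)\le v\le3nY/m$. By (3), every lost sample has rank at most $Q(72Y)^k$. Its intensity is therefore at least $m/[3Q(1+(72Y)^k)^2]$. The intensities of the lost samples sum to at most $Y$, and $Q/m=n^k/m^{k+1}$. Combining the two resulting bounds,

$$\mathrm{Lost}(S)\le3\Phi\,Y\big(1+(72Y)^k\big)^2\le C_k\Phi\,e^{Y/4}.$$

A lost sample also has rank above $m/3$. Any loss thus requires $(72Y)^k>m/(3Q)=\alpha^k/3$, which implies $Y>\alpha/125$. Hence, in all cases,
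$$\mathrm{Lost}(S)\le C_k\Phi\,e^{Y/2}e^{-\alpha/500}.$$
The claim follows from $\mathbb Ee^{Y/2}\le2^k$. This argument works for all $1\le m\le n$.

**Theorem 4.3.** Now all $v$ elements of $V_S$ are lost. If $v>0$, then (3) gives each of them intensity at least $\gamma/(48v)$, so $Y\ge\gamma/48$. If $v=0$, then $\mathcal A(S)=\mathcal A([n])$. Lemma A.2 gives the stated probability bound.

Every intensity is also at least $m/(2n)$. Using $Y\le4e^{Y/4}$,

$$v\le\frac{2n}m\,Y\,\mathbb 1[Y\ge\gamma/48]\le\frac{8n}m\,e^{Y/2}e^{-\gamma/192}.$$

Taking expectations gives the loss bound.

**Theorem 4.4.** Take $\mu_i=m/n$ for all $i$, and use $\mathbb EY\le k$. □

**Remark (signed margins).** Anonymous (2026) score by the signed margin. For Eq. (1), adding a sample raises its margin by its shortfall $(1-\text{margin})_+$. Let $\Gamma>0$ be the largest shortfall over all subsets and samples. Call a sample lost if its shortfall is at least $\varepsilon\Gamma$, where $0<\varepsilon\le1$. Measuring $u$ by the strict depth, Step 3 of Appendix A.2 then reads $\varepsilon2^{-k-v}\le2^{k-u/2}$. So (3) holds for signed-margin ranks with $24+4\log_2(1/\varepsilon)$ in place of $24$. The upper bound of Theorem 4.2 follows, with both constants depending on $\varepsilon$.

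### A.4 THE HARD DATASETS

Fix integers $v\ge3$, $1\le w\le v$ and $\sigma\ge1$. Put $h:=k-1$, $G:=\binom{v+k-1}k$ and $\kappa:=(2k)^k$. Assume $6\sigma G\le n$.

Every prompt has context mean $a=e_1$, so only the first row of the LSA parameter is trained. Write this row as $\theta=(\xi,r,s,p)\in\mathbb R^h\times\mathbb R^3$. By choosing the query, we can make a sample's margin any linear function of $\theta$. Set

$$\beta:=\frac1{2(1+hv^2)},\qquad\theta^0:=(\beta\mathbf 1,1,1,0).$$

For a *profile* $J\in\{0,\dots,v\}^h$, define its level $\ell(J):=\sum_j(v-J_j)$, and let

$$r_J:=\frac1{1+\|J\|^2},\qquad\theta_J:=(\beta\mathbf 1+r_JJ,\ r_J,\ 1,\ 0),$$

$$f_J(\theta):=\frac2\beta\Big(s-r+\|J\|^2r-2\langle J,\xi-\beta s\mathbf 1\rangle\Big)-s.$$

Substitution gives $f_J(\theta_{J'})=(2r_{J'}/\beta)\|J-J'\|^2-1$. Since $r_{J'}\ge2\beta$,

$$f_J(\theta_J)=-1,\qquad f_J(\theta_{J'})\ge3\quad\text{for }J'\ne J.\tag{4}$$

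The dataset has three parts.

- **Anchors.** For each $j\in[h]$ and $t\in[v]$, include $\sigma$ samples of type $(j,t)$, with margin $(\xi_j-tr)/\beta$.
- **Groups.** For each $J$ with $\ell(J)<v$, include a group of $\sigma(v-\ell(J))$ samples. If $\ell(J)<w$, then $\sigma(v-w)$ of them are *helpers*, with margin $(f_J+3s)/4+\Lambda p/3$. All other group members are *exposed*, with margin $f_J+\Lambda p$.
- **Padding.** Add samples with margin $2s$ until there are $n$ samples.

Choose $\Lambda$ so large that every margin's coefficient vector on $(\xi,r,s)$ has norm at most $\Lambda/200$.

There are $\binom{l+h-1}{h-1}$ profiles of level $l<v$. The groups therefore contain $\sigma G$ samples in total. Levels $0$ and $1$ alone show that $G\ge v+h(v-1)\ge hv/2$. So anchors and groups occupy at most $3\sigma G$ positions, leaving at least $n/2$ for padding.

Let $N$ be the number of exposed samples. Summing separately over $l<w$ and $l\ge w$ gives

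$$N\ge\sigma\binom{w+k-1}k+\sigma\binom{v-w+k-1}k\ge\max\Big\{\frac{\sigma v^k}\kappa,\ 2\sigma w\Big\}.\tag{5}$$

The first term of the maximum follows from $\max\{w,v-w\}\ge v/2$. For the second, the first binomial is at least $w(w+1)/2$, and the second binomial is at least $1$ when $w\le2$. We also have $G\le v^k$, and $N=\sigma G$ when $w=v$.

The *profile of $T$* has $J_j$ equal to the largest $t$ for which $T$ contains an anchor $(j,t)$. We set $J_j=0$ if there is none.

**Lemma A.3.** *The learner in Eq. (1) is $k$-supported on this dataset. If $T$ has profile $J$, then $\mathcal A(T)$ misclassifies exactly:*

- *the $\sigma\ell(J)$ anchors $(j,t)$ with $t>J_j$; and*
- *the exposed members of group $J$, if that group exists and $T$ contains none of its members.*

*When $w=v$, every violated sample is misclassified.*

*Proof.* **Step 1: Anchors alone.** At $\theta_J$, anchor $(j,t)$ has margin $1+r_J(J_j-t)/\beta$. This is at least $3$ for $t<J_j$, equal to $1$ for $t=J_j$, and at most $-1$ for $t>J_j$. Moreover,

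$$\theta_J-\theta^0=\sum_jr_JJ_j\,(e_{\xi_j}-J_je_r).$$

This is a nonnegative combination of the normals of tight anchors in $T$. By the KKT conditions, $\theta_J$ is the projection of $\theta^0$ onto the anchor constraints of $T$.

**Step 2: All constraints.** By Eq. (4), the point $\theta_J+(2/\Lambda)e_p$ satisfies every constraint in $T$. Since $e_p\perp\theta_J-\theta^0$, the projection inequality gives

$$\|\mathcal A(T)-\theta_J\|^2\le\|\mathcal A(T)-\theta^0\|^2-\|\theta_J-\theta^0\|^2\le4/\Lambda^2.$$

So the $(\xi,r,s)$ part of each margin is within $0.01$ of its value at $\theta_J$. Also $p\ge0$ at the optimum, since replacing a negative $p$ by zero preserves feasibility and lowers the objective.

It follows that anchors with $t>J_j$ are misclassified. Anchors with $t=J_j$ have a copy in $T$, so they are satisfied. Anchors with $t<J_j$, padding, and all groups other than $J$ have margin strictly above $1$.

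**Step 3: Group $J$.** There are three cases.

- If $T$ contains no member, only anchors can be tight, so $\mathcal A(T)=\theta_J$. Exposed members have margin $-1$, and helpers have margin $1/2$.
- If $T$ contains an exposed member, then $\Lambda p\ge1.99$. Helpers have margin at least $0.49+1.99/3>1$.
- If $T$ contains a helper but no exposed member, then $\Lambda p\ge1.47$. Exposed members have margin at least $0.46$.

In every case, at most $h+1=k$ distinct constraints of $T$ are tight. Removing slack and duplicate constraints leaves the minimizer unchanged, which gives a support of size at most $k$. Without helpers, every margin found above is either negative or at least $1$. □

**Lemma A.4.** *Let $M$ be accuracy, and suppose $8m\le N$. There is a random ordering of this dataset whose score table is deterministic, with the following property. Every random $S$ that is independent of the ordering and has $\mathbb E|S|\le m$ satisfies*

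$$\mathbb E\,\mathrm{Lost}(S)\ge\frac{\sigma w}2\,e^{-\Delta},\qquad\Delta:=8m\sigma\Big(\frac wN+\frac{v-w}n\Big).$$

*Proof.* By Lemma A.3, helpers and padding have score zero. An exposed member of group $J$ has score

$$\underbrace{\big(1-(1-\rho)^\sigma\big)^h(1-\rho)^{\sigma\ell(J)}}_{\text{the profile is }J}\ \underbrace{(1-\rho)^{\sigma(v-\ell(J))-1}}_{\text{no other member is present}}.$$

Here we used that $\ell(J)<v$ forces every $J_j\ge1$. The product does not depend on $J$.

Shuffle the exposed samples uniformly among their positions. Independently, shuffle the helpers and padding together. Neither shuffle changes the score table.

With probability at least $1/2$, we have $|S|\le2m$. Fix such an $S$. The anchors were not shuffled, so $S$ determines its profile $J$. If $\ell(J)\ge w$, at least $\sigma w$ anchors are lost.

Suppose instead that $\ell(J)<w$. If $S$ misses group $J$, the loss is $\sigma\ell(J)+\sigma(w-\ell(J))=\sigma w$. Reveal the positions of the group's members one at a time.

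- There are at most $\sigma w\le N/2$ exposed members. Each avoids $S$ with conditional probability at least $1-4m/N$.
- There are $\sigma(v-w)$ helpers. Each avoids $S$ with conditional probability at least $1-4m/n$.

The inequality $1-t\ge e^{-2t}$ on $[0,1/2]$ now gives the bound. □

Since the score table is deterministic, the output of any score-based rule is independent of the ordering. Lemma A.4 therefore bounds $\mathcal L$ from below. When $w=v$, accuracy coincides with the strict measure, so it also bounds $\mathcal L^\circ$.

### A.5 PROOF OF THE LOWER BOUNDS

For Theorems 4.2 and 4.3, we choose $c_k$ so that $n/m$, and hence $n$, is large in terms of $k$. By Eq. (5), Lemma A.4 applies whenever

$$8\kappa m\le\sigma v^k\le n/6.\tag{6}$$

**Theorem 4.2, Case 1: $m\le n^{1-1/k}$.** Take

$$w=v=\max\{3,\lfloor m^{1/(k-1)}/4\rfloor\},\qquad\sigma=\lfloor n/(6v^k)\rfloor.$$

We have $v^k\le\max\{3^k,n/16\}\le n/6$. Hence $\sigma v^k\ge n/12$, and Eq. (6) holds. Also $m/8^{k-1}\le v^{k-1}\le3^{k-1}m$. Therefore
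$$\sigma w\ge\frac n{12v^{k-1}}\ge c_k\frac nm,\qquad\Delta\le\frac{8\kappa m}{v^{k-1}}\le8^k\kappa.$$
The loss is at least $c_kn/m$.

**Case 2: $m>n^{1-1/k}$ and $n^k/m^{k+1}\ge8\kappa6^k$.** Take

$$\sigma=1,\qquad v=\lfloor n/(3m)\rfloor,\qquad w=\lceil v^k/m\rceil.$$

The first assumption gives $v^k\le n/9$ and $v^{k-1}\le m$, so $w\le v$. Since $v\ge n/(6m)$, the second gives $v^k\ge8\kappa m$. Thus Eq. (6) holds. As $w\le2v^k/m$, we have $\Delta\le16\kappa+3$. Since $w\ge6^{-k}n^k/m^{k+1}$, the loss is at least $c_kn^k/m^{k+1}$.

**Case 3: $n^k/m^{k+1}<8\kappa6^k$.** Take $\sigma=w=1$ and $v=\lceil(8\kappa m)^{1/k}\rceil$. Then $8\kappa m\le v^k\le2^k\cdot8\kappa m$, so Eq. (6) holds. We have $\Delta\le1+8mv/n\le1+C_k\alpha$. Since $\Phi\le C_k$ in this case, the loss is at least $c_k\Phi e^{-C_k\alpha}$.

**Theorem 4.3.** For $\gamma\le1$, use Case 1, in which $w=v$. For $\gamma>1$, take $\sigma=1$ and $w=v=\lfloor(n/6)^{1/k}\rfloor$. Eq. (6) holds, and $\Delta\le8\kappa m/v^{k-1}\le C_k\gamma$. Finally, $w\ge c_kn^{1/k}\ge c_kn/m$.

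**Theorem 4.4.** Put
$$k_0:=\lceil\log_2n\rceil+3,\qquad q:=\lfloor k/k_0\rfloor,\qquad n':=\lfloor n/q\rfloor,\qquad m':=2m/q.$$
For $C$ large, we have $q\ge k/(2k_0)$, $1\le m'\le n$ and $n'/m'\ge n/(4m)\ge96k_0$.

Let $g(v):=\binom{2v-1}v/v$. Then $g(3)=10/3$, and for $v\ge3$,

$$\frac{g(v+1)}{g(v)}=\frac{2v(2v+1)}{(v+1)^2}\in[2,4].$$

The least $v\ge3$ with $g(v)\ge m'$ therefore satisfies $v\le k_0$ and $g(v)\le4m'$.

Build the dataset of Appendix A.4 with size $n'$, support size $v$ and $w=v$. Here $G=vg(v)$, and we take $\sigma:=\lfloor n'/(6G)\rfloor\ge1$. Then
$$N=\sigma G\ge n'/12\ge8m',\qquad\sigma v\ge\frac{n'}{48m'}\ge\frac n{192m}.$$
At budget $m'$, we have $\Delta=8m'/g(v)\le8$.

Place $q$ independently shuffled copies in orthogonal blocks of coordinates, and add padding to reach $n$ samples. Eq. (1) decouples across the blocks. The learner is thus $k$-supported, because $qv\le k$, and the score table remains deterministic. Any rule gives at least half of the blocks an expected budget of at most $m'$. By Lemma A.4, its expected loss is at least

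$$\frac q2\cdot\frac{e^{-8}n}{384m}\ge\frac{kn}{Cm\log n}.\qquad\square$$

### A.6 PROOF OF COROLLARY 4.5

Fix $B$ with $|B|\le k$, and condition on its samples. Then $\mathrm{Lost}(B)$ is binomial, with mean at least $n\mathcal R(\mathcal A(B))/2$. The Chernoff bound gives

$$\mathbb P\big(n\mathcal R(\mathcal A(B))/2>2\,\mathrm{Lost}(B)+8t\big)\le e^{-t}.$$

Take a union bound over the at most $(n+1)^k$ sets $B$, and integrate the tail. Since $\mathcal A(S)=\mathcal A(B)$ for one of these sets,

$$\mathbb E\,\mathcal R(\mathcal A(S))\le\frac{4\,\mathbb E\,\mathrm{Lost}(S)+16(k\ln(n+1)+1)}n.$$

The upper bound of Appendix A.3 finishes the argument. □

### A.7 PROOF OF PROPOSITION 5.1

Here $\lambda=64(\ln\omega)/\omega$, so $\rho\ge\min\{\lambda,1\}/2\ge4/\omega$. Let $H$ be the set of samples on which at least $8L/m^2$ runs fail, and let $q_i$ be as in Appendix A.2.

By Chernoff bounds, a sample with $q_i\ge16/m^2$ lies outside $H$ with probability at most $e^{-2L/m^2}$. A sample with $q_i\le1/m^2$ lies in $H$ with probability at most $e^{(e-9)L/m^2}$. With probability at least $1-\delta$, neither error occurs for any sample. Fix runs for which this holds.

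If $\mathrm{depth}(i)\le k\omega/64$, then Eq. (2) gives $q_i\ge(4/\omega)^k\omega^{-k}\ge16/m^2$. So $i\in H$.

Conversely, a member of $H$ with depth $u$ satisfies $2^ke^{-\lambda u/2}>\omega^{-2k}$. This gives $u<6k(\ln\omega)/\lambda<k\omega/10$. By Theorem 4.1(b),

$$|H|\le(4+0.4\omega)^k\le(\omega/2)^k\le m/4.$$

The set $H$ is an initial segment of the empirical ranking, so the general schedule keeps all of it. Any lost sample therefore has depth above $k\omega/64$. By Lemma A.1(c), a loss forces

$$Y>\frac m{3n}\cdot\frac{k\omega}{64}=\frac{k\alpha}{192}.$$

By Lemma A.2, this has probability at most $2^ke^{-k\alpha/384}$. □
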